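# Exploration Costs Multiply: The Price of Learning to Eradicate a Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

In batched bandits with crowd externalities (Laroche et al., 2021), each pull determines how many subjects join the next batch. When all rewards are negative, as in an epidemic, the goal is to empty the crowd at the least cost. We determine how much more a learner must pay than an agent who knows the $K$ arms. If some arm has expected growth at most $1-\epsilon$, the optimal competitive ratio is
$$(1+o(1))\,\frac{\kappa}{4}\left(\frac{4\ln(1/\epsilon)}{K-1}\right)^{K-1}\qquad(\epsilon\to0).$$
The constant $\kappa$ is given by a one-arm formula, and equals $4$ when individual growths lie in $\{0,1,2\}$. Each additional arm therefore multiplies the worst-case ratio by a logarithm. The lower bound holds with immediate feedback, and we match it with a batched algorithm that needs neither $\epsilon$ nor a horizon. When $K$ may grow, no algorithm has a ratio polynomial in $K$ and $\ln(1/\epsilon)$.

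## 1 Introduction

This paper studies the bandit model of Laroche et al. (2021), in which a pull produces a reward and a random number of subjects for the next batch. We consider their Case (a), where all rewards are negative.

**Example 1 (Outbreak).** Every day, each active case receives one of $K$ interventions. The case may then recover, stay active, or infect others. At least one intervention makes the outbreak shrink, but we do not know which, and the others may make it grow. The cost is the number of case-days until the outbreak ends.

Laroche et al. give a UCB algorithm whose regret in this case is $O(K\ln T)$ at horizon $T$, with instance-dependent constants. They observe that their approach is inefficient for epidemics, and list this regime first among their open directions.

Suppose that the best arm has expected growth $1-\epsilon$. An informed agent then needs about $1/\epsilon$ pulls per initial subject, so $1/\epsilon$ plays the role of the horizon. One could hope to strengthen their bound into a uniform guarantee, under which the learner pays at most $O(K\ln(1/\epsilon))$ times the informed cost. We show that this is possible for $K=2$ and impossible for every $K\ge3$.

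The intuition is as follows. Take a crowd of size $H$ and an arm whose births exceed its deaths by a relative bias $m\ll1/H$. The arm might be the only useful one, so it can be set aside only at a small error level $e^{-\ell}$. The crowd survives this test with probability about $2mH$, and then has size about $2\ell/m$. The expected crowd has been multiplied by $4\ell$. A slower arm, tuned to the new size, can then do the same again.

Positive externalities on arrivals were studied by Shah et al. (2018), and the control of branching processes with known laws by Pliska (1976) and Mannor and Xu (2012). In other bandit models the arms also drive a random walk. Riou et al. (2022) seek to avoid ruin, and Kumar and Kleinberg (2022) obtain logarithmic regret when the drifts are bounded away from zero. Regret bounds for stochastic shortest paths (Tarbouriech et al., 2020) spread the cost of learning over many episodes, whereas we have only one. The closest work is that of Freund et al. (2023), on a queue with $K$ unknown servers and slack $\epsilon$. They show that the transient cost of learning lies between $\Omega(K/\epsilon)$ and $O((K/\epsilon)\ln(K/\epsilon))$, which is nearly linear in $K$. We know of no earlier competitive analysis of eradication with unknown arms.

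Section 2 formalizes the problem. Section 3 proves the lower bound for fixed $K$ (Theorem 1) and extends it to growing $K$ (Theorem 2). Section 4 gives a batched algorithm that matches Theorem 1, including its constant (Theorem 3). Section 5 concludes, and the appendix contains the remaining proofs.

## 2 Problem formalization

### 2.1 Problem statement

The first batch has $x_0\ge1$ subjects. The agent sees the size of each batch and assigns an arm to each of its subjects. A pull of arm $k$ returns an independent, observed pair $(\dot r,\dot g)$ of reward and growth, with mean $(\bar r_k,\bar g_k)$. The size of the next batch is the sum of the growths, capped at $x_\top\in[x_0,\infty]$.

A *batched* algorithm sees the outcomes at the end of each batch. An *online* algorithm sees each outcome immediately, so it can simulate any batched one. Algorithms may be randomized.

**Assumption 1.** Growths lie in $\{0,\dots,G\}$, where $G\ge2$. Rewards lie in $[-1,0]$, and $\bar r_k\le-c_\bot$ for a fixed $c_\bot\in(0,1]$. The *margin* $1-\min_k\bar g_k$ is positive.

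Let $V_{\mathfrak A}$ be the expected undiscounted sum of rewards of algorithm $\mathfrak A$. We compare it with the on-expectation value from Theorem 1 of Laroche et al.:
$$V^\#=x_0\max_{k:\,\bar g_k<1}\frac{\bar r_k}{1-\bar g_k}.$$
When $x_\top=\infty$, Wald's identity shows that $V^\#$ is exactly the optimal value with known arms. With a finite cap, the optimal cost is at most $|V^\#|$, so our lower bounds also hold against it.

**Problem 1.** Let $\mathcal I_\epsilon$ be the set of instances with margin at least $\epsilon$. Determine the optimal competitive ratio
$$\rho(\epsilon)=\inf_{\mathfrak A}\ \sup_{\mathcal I_\epsilon}\ V_{\mathfrak A}/V^\#.$$

The regret is $(V_{\mathfrak A}/V^\#-1)|V^\#|$, so this asks for the best regret bound proportional to the informed cost.

**Notations.** We write $L=\ln(1/\epsilon)$. Except in Theorem 2, the parameters $K\ge2$, $G$, $x_0$ and $c_\bot$ are fixed. The positive constants $c,C$, and those hidden in $\asymp$, may depend on them and on an accuracy parameter $\eta\in(0,1/10]$.

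### 2.2 Model of the environment as random walks

We count time in pulls. The *increment* of a pull is $Y=\dot g-1$. Let $n_k(t)$ be the number of pulls of arm $k$ among the first $t$, and let $S_k(n)$ be the sum of its first $n$ increments.

Let $Z_t$ count the subjects who are still waiting in the current batch or are enrolled in the next one. Each pull adds its increment to $Z$, and the cap can only lower $Z$. Therefore
$$0\le Z_t\le x_0+\sum_kS_k(n_k(t)),\tag{1}$$
with equality on the right until the cap first removes a subject. The process ends at $\tau=\inf\{t:Z_t=0\}$, and $V_{\mathfrak A}=\sum_k\bar r_k\,\mathbb En_k(\tau)$.

**Definition 1 (Arm parameters).** An arm with increment law $\nu$ has *drift* $\mu=\mathbb EY$ and *activity* $v=\mathbb P(Y\ne0)$. It is *supercritical* if $\mu>0$. In that case, let $q<1$ be the probability that its walk ever hits $-1$, and set
$$\theta=-\ln q,\qquad d=\max_{\lambda\in[0,1]}\mathbb E\ln(1+\lambda Y),\qquad h=\mu/d.$$
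We write $\lambda^\circ$ for the maximizer. For other arms, we set $q=1$ and $\theta=d=\lambda^\circ=0$.

Since $Y\ge-1$, a supercritical walk hits $-n$ with probability $q^n$, and $\mathbb Ee^{-\theta Y}=1$ when $q>0$. The constant in our results is the following supremum over supercritical laws on $\{-1,\dots,G-1\}$:
$$\kappa=\sup_\nu\frac{(1-q^{x_0})\,h}{x_0}.$$

## 3 Analysis

### 3.1 Properties of one arm

**Property 1 (Scales).** For supercritical arms:

1. $\mu\asymp v(1-q)$, $d\asymp v(1-q)^2$ and $v(\lambda^\circ)^2\le8d$. In particular, $\mu^2\asymp vd$ and $h\asymp1/(1-q)$.
2. $\theta h\to4$ uniformly as $h\to\infty$.
3. $4\le\kappa<\infty$, and $\kappa=4$ if $G=2$.

The next property identifies $d$ with the divergence from the arm to a critical arm. This duality is due to Honda and Takemura (2010).

**Property 2 (Critical law).** For every supercritical $\nu$, there is a law $\nu^\circ$ on $\{-1,\dots,G-1\}$ with mean zero such that $\nu(y)/\nu^\circ(y)=1+\lambda^\circ y$ on the support of $\nu$.

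### 3.2 Lower bounds

**Theorem 1 (Lower bound).** Suppose that $x_\top\ge L^K$. Every online algorithm, even one that knows $\epsilon$, satisfies
$$\sup_{\mathcal I_\epsilon}\frac{V_{\mathfrak A}}{V^\#}\ge(1-o(1))\,\frac\kappa4\left(\frac{4L}{K-1}\right)^{K-1}.$$

*Proof.* We may assume that the supremum is at most $L^K$. All rewards are $-1$, so the cost is $\mathbb E\tau$.

**(I) The instance.** Let $\ell=L/(K-1)$ and $w_j=e^{-(j-1)\ell}$, so that $w_K=\epsilon$. We define the arms together with heights $H_0=x_0$ and $H_j=\lfloor(1-2\eta)\ell h_j\rfloor$ for $1\le j<K$.

- Arm 1 has any fixed supercritical law. Constants in this proof may depend on it.
- For $1<j<K$, arm $j$ has $Y=\pm1$ with probability $w_j(1\pm m_j)/2$, and $Y=0$ otherwise. Here $m_j=\eta/(2H_{j-1})$.
- Arm $K$ has $Y=-1$ with probability $\epsilon$, and $Y=0$ otherwise.

Thus $|V^\#|=x_0/\epsilon$. For $1<j<K$ we have $\lambda_j^\circ=m_j$, $d_j\sim w_jm_j^2/2$ and $q_j=(1-m_j)/(1+m_j)$. Consequently
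$$H_j\sim(1-2\eta)\frac{4\ell}{\eta}H_{j-1},\qquad q_j^{H_{j-1}}\to e^{-\eta}.\tag{2}$$
In particular, $H_j\asymp L^j$ for all $j<K$. Define
$$n_j^*=\Big\lfloor\frac{(1-\eta)\ell}{d_j}\Big\rfloor,\quad t_j=\Big\lfloor\frac1{Lw_{j+1}}\Big\rfloor\quad(j<K),\qquad t_K=\Big\lfloor\frac{(1-\eta)H_{K-1}}{\epsilon}\Big\rfloor.$$
For large $L$, the times $t_j$ increase with $j$.

**(II) Each arm must be tested before the next one moves.** We claim that, with probability $1-o(1)$,
$$\tau\le t_j\quad\text{or}\quad n_j(t_j)\ge n_j^*\qquad\text{for every }j<K.\tag{3}$$
We use the change of measure of Lai and Robbins (1985). Let $\mathbb P'$ denote the instance in which arm $j$ is replaced by a mixture: it draws from $\nu_j^\circ$ with probability $1-d_j/L$, and returns $-1$ otherwise.

This instance lies in $\mathcal I_\epsilon$, because arm $K$ is unchanged. Its margin is at least $d_j/L\ge w_jL^{-C}$. The assumed ratio and Markov's inequality give
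$$\mathbb P'(\tau>t_j)\le L^Cw_{j+1}/w_j=L^Ce^{-\ell}.$$

After $n\le n_j^*$ pulls of arm $j$, the likelihood ratio $d\mathbb P/d\mathbb P'$ is at most $C\prod_{i\le n}(1+\lambda_j^\circ Y_i)$. Under $\mathbb P$, the logarithm of each factor has mean $d_j$ and variance $O(d_j)$. By Kolmogorov's inequality, with probability $1-o(1)$ the product stays below $e^{(1-\eta/2)\ell}$ for all $n\le n_j^*$. Hence
$$\mathbb P\big(\tau>t_j,\ n_j(t_j)<n_j^*\big)\le o(1)+L^Ce^{-\eta\ell/2}=o(1).$$

**(III) Typical walks.** Each of the following events has probability $1-o(1)$.

(a) *For $j<K$, $S_j(n)\ge H_j$ for all $n\ge n_j^*$.* Indeed, $S_j(n_j^*)$ has mean $(1-\eta)\ell h_j-O(1)$ and variance $O(\ell h_j^2)$. A later drop of $\eta\ell h_j/2$ has probability at most $e^{-cL}$.

(b) *For $j\ge2$, the first $t_{j-1}$ increments of arm $j$ are zero.* This fails with probability at most $K/L$.

(c) *$S_K(t_K)>-H_{K-1}$.* This follows from Chebyshev's inequality.

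(d) *Within its first $t_K$ steps, no walk falls $x_\top/K$ or more below an earlier value.* For $j<K$ we have $\theta_j\ge cL^{2-K}$, so the failure probability is at most $t_Ke^{-cL^2}$. For arm $K$, the event follows from (c).

**(IV) Survival.** Let $\mathcal A$ be the event that, for every $j<K$, the walk $S_j$ never hits $-H_{j-1}$. By independence and (2),
$$\mathbb P(\mathcal A)\to(1-q_1^{x_0})(1-e^{-\eta})^{K-2}.$$

Suppose that $\mathcal A$, (3) and (a)–(d) hold, and that $\tau\le t_K$. By (d), the cap has never acted, so $x_0+\sum_kS_k(n_k(\tau))=0$. Let $j$ be the least index with $\tau\le t_j$. In this sum:

- each arm $i<j$ contributes at least $H_i$, by (3) and (a);
- arm $j$ contributes more than $-H_{j-1}$, by $\mathcal A$ or (c);
- each arm $i>j$ contributes zero, by (b).

The sum is therefore positive, a contradiction. Hence $\mathbb E\tau\ge(\mathbb P(\mathcal A)-o(1))t_K$, and (2) gives
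$$\frac{V_{\mathfrak A}}{V^\#}\ge(1-o(1))(1-2\eta)^K\,\frac{(1-q_1^{x_0})h_1}{x_0}\left(4\,\frac{1-e^{-\eta}}\eta\right)^{K-2}\ell^{K-1}.$$
Letting $\eta\to0$ and optimizing over arm 1 concludes the proof. ∎

The factors keep multiplying when $K$ grows with $L$.

**Theorem 2 (Many arms).** Let $x_0=1$ and $x_\top=\infty$. If $L$ exceeds an absolute constant and $2\le K\le\sqrt{L/(6\ln L)}$, then every online algorithm satisfies
$$\sup_{\mathcal I_\epsilon}\frac{V_{\mathfrak A}}{V^\#}\ge\frac18\left(\frac L{10K}\right)^{K-1}.$$

For the largest such $K$, this is $\exp(\Omega(\sqrt{L\ln L}))$, which exceeds every polynomial in $K$ and $L$.

## 4 Bandit algorithm

Algorithm 1 plays the arms in blocks of slowly increasing length. The index of an arm is the length of its next block, inflated by the evidence that the arm is supercritical. The statistic $\Lambda$ and the minimum-index rule follow Honda and Takemura (2010, 2015). The recursion for the index is of Shiryaev–Roberts type (Roberts, 1966).

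A block may end in the middle of a batch. Giving all the remaining subjects to a rarely played arm could multiply the crowd. They therefore go to the most played arm, unless the batch is unusually large.

> **Algorithm 1** (batched). Input: $G$ and $\eta\in(0,1/10]$.
>
> Set $N_b=\lceil(1+\eta)^b\rceil$ and $\delta=\frac12(\eta/2)^G$. For each arm, set $b_k=0$ and $I_{k,0}=N_1$. While the crowd is not empty:
>
> 1. Select $k$ minimizing $I_{k,b_k}$, and increase $b_k$ by one. Let $j$ maximize $b_j$.
> 2. *Block.* Starting with a new batch, pull arm $k$ on the next $N_{b_k}$ subjects.
> 3. *Fillers.* Let $x$ be the size of the batch in which the block ends. Its remaining subjects receive arm $j$ if $x\le N_{b_j}^{0.9}$ (*calm* fillers), and arm $k$ otherwise (*rushed* fillers).
> 4. With $b=b_k$, and using only the increments of the block, set
> $$\Lambda_{k,b}=\max_{\lambda\in[0,1]}\sum_{i=1}^{N_b}\ln(1+\lambda Y_i),\qquad I_{k,b}=N_{b+1}+\delta\,I_{k,b-1}\,e^{(1-\eta)\Lambda_{k,b}}.$$

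**Theorem 3 (Ratio of Algorithm 1).** For every cap $x_\top$, Algorithm 1 has the following guarantees.

(i) Suppose that there are $J$ supercritical arms, and that the arm of smallest drift has activity $v_*$. Then $V_{\mathfrak A}/V^\#\le C\ln^J(e/v_*)$.

(ii) As $\epsilon\to0$,
$$\sup_{\mathcal I_\epsilon}\frac{V_{\mathfrak A}}{V^\#}\le\big((1+20\eta)^{K-1}+o(1)\big)\frac\kappa4\left(\frac{4L}{K-1}\right)^{K-1}.$$

Part (i) shows that both features of our hard instance are needed. The ratio is bounded if no arm is supercritical, or if $v_*$ is bounded below. Since $\eta$ is arbitrary, part (ii) and Theorem 1 solve Problem 1.

**Corollary 1.** If $L^K\le x_\top\le\infty$, then for both batched and online algorithms,
$$\rho(\epsilon)\sim\frac\kappa4\left(\frac{4\ln(1/\epsilon)}{K-1}\right)^{K-1}.$$

*Proof of Theorem 3.* We replace $\tau$ by $\tau\wedge t$ for an arbitrary $t\ge1$, so that all expectations are finite. Every bound is uniform in $t$ and in the instance, and monotone convergence removes the truncation.

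Order the arms so that $\theta_1\ge\dots\ge\theta_J>0$ and arm $*=J+1$ has the smallest drift, which we denote by $-\epsilon_*$. Let $T_b=N_1+\dots+N_b$. For a stopping time $\sigma\le\tau$, let $B_k(\sigma)$ be the number of blocks of arm $k$ started within the first $\sigma$ pulls. Let $U(\sigma)$ be the largest index at which any block was started within these pulls.

Let $\Gamma$ be the constant chosen in Lemma 4. For $k\le J$, define
$$\beta_k=\min\{b:d_kT_b\ge\Gamma\},\qquad P_k=\mathbb P(B_k(\tau)>\beta_k),\qquad a_k=h_kP_k,$$
$$D_k(\sigma)=\mu_k\,\mathbb En_k(\sigma),\qquad M_k=x_0+\sum_{j\le k}D_j(\tau),\qquad M_0=x_0.$$
Let $\sigma_k$ be the time at which arm $k$ completes block $\beta_k$, or $\tau$ if that is earlier. Put $\beta_*=\infty$ and $\sigma_*=\tau$. Informally, the drift of arm $k$ becomes visible at $\sigma_k$, and $D_k$ is the expected net number of subjects it creates.

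Lemmas 4–6 in the appendix prove the following estimates, for $k\le J$, $i\le J+1$ and $y>0$:
$$a_k\le CM_{k-1},\qquad a_1\le(1+3\eta)\kappa x_0,\qquad a_k\le(1+3\eta)\theta_kh_k\Big(x_0+\sum_{j<k}D_j(\sigma_k)\Big),\tag{4}$$
$$\mathbb E\tau\le C\,\mathbb EU(\tau),\qquad\mathbb EU(\tau)\le\frac{CM_J}{\epsilon_*},\qquad\mathbb P(U(\sigma_i)>y)\le\frac{CM_J}{\sqrt{v_iy}},\tag{5}$$
$$D_k(\sigma)\le CM_{k-1}+(1+12\eta)\int_0^\infty\min\big\{a_k,\ h_k\,\mathbb P(d_kU(\sigma)>e^z)\big\}\,dz.\tag{6}$$

**(I) One factor per arm.** Let $k<i\le J+1$. By (5) and $h_k\sqrt{d_k}\asymp\sqrt{v_k}$,
$$h_k\,\mathbb P(d_kU(\sigma_i)>e^z)\le CM_J\sqrt{v_k/v_i}\;e^{-z/2}.$$
Splitting the integral in (6) at $z=\ln^+(v_k/v_i)+2\ln M_J$ gives
$$D_k(\sigma_i)\le(1+12\eta)\,a_k\big(\ln^+(v_k/v_i)+2\ln M_J\big)+CM_{k-1}.\tag{7}$$

**(II) Proof of (i).** Taking $i=*$ in (7) and using (4), we get $M_k\le CM_{k-1}\ln(eM_J/v_*)$. Thus $M_J\le C\ln^J(eM_J/v_*)$. Since $M_J$ is finite, this implies $M_J\le C\ln^J(e/v_*)$. Moreover $|V^\#|\ge c_\bot x_0/\epsilon_*$, so by (5) the ratio is at most $CM_J$. This proves (i).

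On $\mathcal I_\epsilon$ we have $v_*\ge\epsilon_*\ge\epsilon$, and therefore
$$M_k\le CLM_{k-1},\qquad M_k\le CL^k.\tag{8}$$

**(III) Reduction for (ii).** If $M_J<L^{K-3/2}$, the ratio is $o(L^{K-1})$ and we are done. Otherwise, for large $L$, (8) forces $J=K-1$ and $M_k\ge cL^{k-1/2}$ for all $k\le J$. This has two consequences.

First, (7) gives $M_k\le CLa_k+CL^{k-1}$, so $h_k\ge a_k\ge cL^{k-3/2}$. By Property 1, $\theta_kh_k=4+o(1)$ for $2\le k\le J$.

Second, Markov's inequality and (5) give
$$h_k\,\mathbb P(d_kU(\tau)>e^z)\le CM_J(\mu_k/\epsilon_*)\,e^{-z}.$$
Then (6) yields $M_k\le CM_{k-1}\ln(e+M_J\mu_k/\epsilon_*)$. This logarithm must be at least $c\sqrt L$, so $\mu_k/\epsilon_*\to\infty$ for all $k\le J$.

Now $\mathbb En_k(\tau)\le M_J/\mu_k$ for $k\le J$. Also $\mathbb En_*(\tau)\le M_J/\epsilon_*$, by (1) and Wald's identity. As $*$ is the only arm with negative drift, $|V^\#|=x_0|\bar r_*|/\epsilon_*$. The ratio is therefore at most $(1+o(1))M_{K-1}/x_0$.

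**(IV) The product.** Let $\ell_k=\min\{L,\ln^+(v_k/v_{k+1})\}$. Apply (7) with $i=k+1$ and with $i=K$. Since $D_k(\sigma_{k+1})\le D_k(\tau)$, we obtain
$$D_k(\sigma_{k+1})\le(1+12\eta)\,a_k\ell_k+O(L^{k-1}\ln L).$$
For $k\le K-2$, (4) and step (III) give
$$a_{k+1}\le(1+3\eta)(4+o(1))\big(D_k(\sigma_{k+1})+O(L^{k-1})\big).$$
Starting from $a_1\le(1+3\eta)\kappa x_0$, induction yields
$$M_{K-1}\le(1+20\eta)^{K-1}\kappa x_0\,4^{K-2}\,\ell_1\cdots\ell_{K-1}+o(L^{K-1}).$$
If all the $\ell_k$ are positive, their sum is at most $\ln(v_1/v_K)\le L$. Their product is thus at most $(L/(K-1))^{K-1}$, which proves (ii). ∎

## 5 Conclusion

We determined the optimal competitive ratio for eradicating a crowd with $K$ unknown arms, including its leading constant. Each supercritical arm can multiply the cost by a logarithm, and the worst case occurs when the activities of the arms form a geometric progression. Batching has no effect on the leading term.

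**Perspectives.** Theorem 3 treats $K$ as fixed, and we do not know whether $\exp(\Theta(\sqrt{L\ln L}))$ is the optimal ratio when $K$ is a large polynomial in $L$. The sharp ratio under a small cap is also open. So is the case where some expected costs are arbitrarily close to zero.

## Appendix A: Proofs

### A.1 Properties of one arm

*Proof of Property 1.* Conditioning on $Y\ne0$ leaves $q$, $\lambda^\circ$, $\mu/v$ and $d/v$ unchanged. We may thus assume $v=1$, so that $1\le\mathbb EY^2\le G^2$. Uniformly near zero,
$$\phi(\lambda):=\mathbb E\ln(1+\lambda Y)=\lambda\mu-\tfrac12\lambda^2\,\mathbb EY^2+O(\lambda^3),$$
$$\psi(u):=\mathbb Ee^{-uY}-1=-u\mu+\tfrac12u^2\,\mathbb EY^2+O(u^3).$$
Since $\phi$ is concave and $\psi$ is convex, as $\mu\to0$ we get
$$d\sim\frac{\mu^2}{2\,\mathbb EY^2},\qquad1-q\sim\theta\sim\frac{2\mu}{\mathbb EY^2}.$$
When $\mu$ is bounded below, the same expansions bound $d$ and $1-q$ below. We always have $\mu\le G$ and $d\le\ln G$. This proves the two equivalences and item 2.

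Next, $\phi''(\lambda)=-\mathbb E[Y^2/(1+\lambda Y)^2]\le-1/4$ and $\phi'(\lambda^\circ)\ge0$. Hence $0=\phi(0)\le d-(\lambda^\circ)^2/8$.

Finally, $(1-q^{x_0})/x_0$ is at most $1-q$, and is equivalent to it as $q\to1$. Thus $4\le\kappa<\infty$. If $G=2$, then $1-q=2\mu/(1+\mu)$, and $d\ge\mu^2/2$ by Pinsker's inequality. So $(1-q)h\le4$. ∎

*Proof of Property 2.* Put $\nu^\circ(y)=\nu(y)/(1+\lambda^\circ y)$ on the support of $\nu$. This measure has first moment $\phi'(\lambda^\circ)$ and mass $1-\lambda^\circ\phi'(\lambda^\circ)$. If $\lambda^\circ<1$, then $\phi'(\lambda^\circ)=0$ and we are done. If $\lambda^\circ=1$, then $\nu(-1)=0$, and we place the missing mass $\phi'(1)$ at $-1$. ∎

### A.2 Proof of Theorem 2

Keep the rewards, $\ell$, $w_j$ and arm $K$ from Theorem 1. Set
$$R=\Big\lfloor\frac L{4K}\Big\rfloor,\quad H_j=R^j,\quad\zeta=\frac{2^{-K}}{4K},\quad t_j=\Big\lfloor\frac\zeta{w_{j+1}}\Big\rfloor\ (j<K),\quad t_K=\Big\lfloor\frac{H_{K-1}}{2\epsilon}\Big\rfloor.$$
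For $1\le j<K$, arm $j$ has $Y=\pm1$ with probability $w_j(1\pm m_j)/2$, and $Y=0$ otherwise. We take $m_j=\tanh(1/(2H_{j-1}))\ge1/(3H_{j-1})$, so that $q_j=e^{-1/H_{j-1}}$. We may assume that the ratio is at most $R^K$ on $\mathcal I_\epsilon$.

Let $\mathbb P'$ reverse the sign of the increments of arm $j$. Then $\mathbb E'\tau\le R^K/(w_jm_j)\le3R^{2K}/w_j$, and the likelihood ratio is $\exp(S_j/H_{j-1})$. Hence
$$\mathbb P\big(\tau>t_j,\ S_j(n_j(t_j))<2H_j\big)\le\frac{3R^{2K}e^{2R-\ell}}\zeta\le\frac{3L^{2K}e^{-L/(2K)}}\zeta\le\zeta,$$
where the last step uses $L/(2K)\ge3K\ln L$ and that $L$ is large. Event (b) from Theorem 1 fails with probability at most $K\zeta$.

For $j<K$, consider the event that $S_j$ never hits $-H_{j-1}$ and never returns to $H_j$ after reaching $2H_j$. It has probability at least $1-e^{-1}-e^{-R}\ge1/2$. By Markov's inequality, $S_K(t_K)>-H_{K-1}$ also has probability at least $1/2$. These $K$ events are independent.

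With probability at least $2^{-K}-2K\zeta=2^{-K-1}$, they all hold and none of the failures above occurs. The argument of step (IV) in Theorem 1 then gives $\tau>t_K$. The ratio is therefore at least $2^{-K-2}R^{K-1}$, and $R\ge L/(5K)$. ∎

### A.3 Lemmas for Theorem 3

We use the notation of the proof of Theorem 3. Draw the outcomes of all blocks in advance, so that $I_{k,b}$ is defined for every $b$. Fillers use separate independent outcomes. The pair $(I_{k,b-1},\mathbf 1\{B_k(\sigma)\ge b\})$ is independent of blocks $b,b+1,\dots$ of arm $k$.

The minimum-index rule gives, for every arm $k$,
$$B_k(\sigma)>b\ \Longrightarrow\ I_{k,b}\le U(\sigma),\qquad\text{and}\qquad U(\sigma)\le\max_{b\le B_k(\sigma)}I_{k,b}.\tag{9}$$
We have $N_b\asymp T_b\asymp T_{b+1}$ for $b\ge1$, and $d_kT_{\beta_k}\asymp1$ for $k\le J$. Since at most one block is incomplete,
$$T_{(B_k(\sigma)\wedge b)+1}\le C\big(1+n_k(\sigma)\wedge T_b\big).\tag{10}$$

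We also use Theorem I.3 of Agrawal (2020). If $\hat\nu$ is the empirical law of $N$ independent samples from a law $\nu$ on $G+1$ points, then
$$\mathbb E\exp\big(sN\,\mathrm{KL}(\hat\nu\|\nu)\big)\le(1-s)^{-G}\qquad(0\le s<1).\tag{11}$$

**Lemma 1 (Block statistic).** For every arm, $\delta\,\mathbb Ee^{(1-\eta)\Lambda_{k,b}}\le\frac12e^{Cd_kN_b}$. For a supercritical arm and a fixed set of blocks of total length $n$,
$$\mathbb P\Big(\sum_b\Lambda_{k,b}\le(1-2\eta)d_kn\Big)\le e^{-cd_kn}.$$

*Proof.* Take $\nu^\circ$ from Property 2, or $\nu^\circ=\nu$ if $\mu\le0$. For every $\lambda\in[0,1]$, we have $\mathbb E_{\nu^\circ}(1+\lambda Y)\le1$. Jensen's inequality then gives, for a block of length $N$,
$$\Lambda\le N\,\mathrm{KL}(\hat\nu\|\nu^\circ)=N\,\mathrm{KL}(\hat\nu\|\nu)+\sum_{i\le N}\ln(1+\lambda^\circ Y_i).$$
Apply Hölder's inequality with exponent $p=(1-\eta/2)/(1-\eta)$ and its conjugate $p'$. By (11), the first factor is at most $(2/\eta)^G$. For the second factor, Property 1 gives
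$$\mathbb E(1+\lambda^\circ Y)^{(1-\eta)p'}\le1+C\lambda^\circ\mu+C(\lambda^\circ)^2v\le1+Cd.$$
This proves the first claim.

For the second claim, bound each maximum below by taking $\lambda=(1-\eta)\lambda^\circ$. The summands $\ln(1+\lambda Y)$ have mean at least $(1-\eta)d$, by concavity. They are bounded in absolute value by $C$, and have second moment at most $C(\lambda^\circ)^2v\le Cd$. Bernstein's inequality concludes. ∎

**Lemma 2 (Index).** For every arm $k$ and every $b$,
$$\mathbb E\max_{i\le b\wedge B_k(\tau)}I_{k,i}\le Ce^{Cd_kT_b}\big(1+\mathbb E[n_k(\tau)\wedge T_b]\big).$$

*Proof.* Write $B=B_k(\tau)$ and $e_i=\mathbb E[I_{k,i}\mathbf 1\{B\ge i\}]$. Independence and Lemma 1 give
$$e_i\le N_{i+1}\mathbb P(B\ge i)+\tfrac12e^{Cd_kN_i}e_{i-1},\qquad e_0=N_1.$$
Unrolling and summing, we get $\sum_{i\le b}e_i\le2e^{Cd_kT_b}\,\mathbb ET_{(B\wedge b)+1}$. Now apply (10). ∎

**Lemma 3 (Fillers).** For every arm $k$ and stopping time $\sigma\le\tau$,
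$$\mathbb En_k(\sigma)\le(1+\eta)\,\mathbb ET_{B_k(\sigma)}+C.$$

*Proof.* Call *stage $b$* the period during which $\max_jb_j=b$. At most $Kb$ blocks are played by the end of stage $b$. Arm $k$ receives calm fillers in stage $b$ only when $b_k=b$. Writing $B=B_k(\sigma)$, its number of calm fillers is therefore at most
$$KB\,N_B^{0.9}\le\eta T_B+C.\tag{12}$$

It remains to bound the expected total number of rushed fillers by a constant. Until the end of stage $b$, a block and its fillers take $Z$ to at most $G(Z+GN_b)$. So stage $b$ contains at most $e^{Cb}$ rushed fillers.

Put $N=N_b$. We show that, for $b\ge C$, the probability that $Z$ exceeds $N^{0.9}$ by the end of stage $b$ is at most $e^{Cb-b^2}$. Summing over $b$ then proves the lemma.

Stop at the end of stage $b$, or when $Z$ first exceeds $N^{0.9}$. At most $KT_b+KbN^{0.9}\le CN$ pulls are made by then. For $k\le J$, let $i_k$ be the least $i$ with $d_kN_i\ge C_1b^2$, where $C_1$ is a large constant. Outside an event of probability $e^{Cb-b^2}$, the following three statements hold.

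- The sum of the centered increments stays below $N^{0.6}$. This is Azuma's maximal inequality.
- $I_{*,i}\le e^{b^2}$ for all $i\le b$. Indeed, Lemma 1 gives $\mathbb EI_{*,i}\le2N_{i+1}$.
- $I_{k,i_k}>e^{b^2}$ for all $k\le J$. This follows from $I_{k,i}\ge\delta e^{(1-\eta)\Lambda_{k,i}}$ and Lemma 1.

In that case, each arm $k\le J$ plays at most $i_k\wedge b$ blocks. Since $d_k\ge c\mu_k^2$,
$$\mu_kT_{i_k\wedge b}\le C\mu_k\min\{b^2/d_k,N\}\le Cb\sqrt N,\qquad\mu_ki_k\le C\mu_k\ln(Cb^2/\mu_k^2)\le C\ln b.$$
By (12), blocks and calm fillers together contribute a drift of at most $Cb\sqrt N$.

By (1), $Z_t$ is thus at most $CN^{0.6}$, plus a term $\mu_kx$ for each rushed batch begun so far on an arm $k\le J$. Here $x$ is the value of $Z$ at the start of that batch. Arm $k$ has at most $i_k$ such batches. Induction over these batches gives
$$Z_t\le CN^{0.6}\prod_{k\le J}(1+\mu_k)^{i_k}\le CN^{0.6}b^C,$$
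up to and including the stopping time. For $b\ge C$, this is less than $N^{0.9}$. ∎

**Lemma 4 (Survival).** For $k\le J+1$ and every finite $n\le T_{\beta_k}$,
$$\mathbb E[n_k(\tau)\wedge n]\le CM_{k-1}\sqrt{n/v_k}.\tag{13}$$
Moreover, (4) holds if $\Gamma$ is large enough.

*Proof.* Suppose first that $q_k<\eta$. Then $d_k\asymp v_k$ and $nv_k\le C$, so (13) is trivial. The last two bounds in (4) follow from $P_k\le1$, because $1-q_k^{x_0}\ge1-\eta$ and $\theta_k\ge1$.

Now let $q_k\ge\eta$, and take $u>0$ with $\theta_k\le u\le2\ln(1/\eta)$. Put $\psi_j(u)=\mathbb E_{\nu_j}e^{-uY}-1$. In conditional expectation, a pull of arm $j$ increases $1-e^{-uZ}$ by at most $-e^{-uZ}\psi_j(u)$. There are three cases.

- For $j<k$, convexity gives $\psi_j(u)\ge-u\mu_j$.
- For $j>k$, we have $u\ge\theta_j$, so $\psi_j(u)\ge0$.
- For $j=k$, we have $\psi_k''\ge cv_k$ on $[0,u]$. Either $\psi_k$ vanishes at $0$ and at $\theta_k>0$, or $\theta_k=0$ and $\psi_k'(0)\ge0$. In both cases, $\psi_k(u)\ge cv_ku(u-\theta_k)$.

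For a stopping time $\sigma\le\tau$ and a height $H>0$, let $\sigma'=\sigma\wedge\inf\{t:Z_t\ge H\}$. Summing these bounds up to $\sigma'$ gives
$$(1-e^{-uH})\,\mathbb P(Z_{\sigma'}\ge H)+cv_ku(u-\theta_k)e^{-uH}\,\mathbb En_k(\sigma')\le1-e^{-ux_0}+u\sum_{j<k}D_j(\sigma).\tag{14}$$
The constant $c$ here does not depend on $\Gamma$.

*Proof of (13).* We may assume $nv_k\ge1$. Take $\sigma=\tau$, $u=\max\{2\theta_k,(nv_k)^{-1/2}\}$ and $H=1/u$. Since $nv_k\theta_k^2\le Cnd_k\le C$, we have $u\asymp(nv_k)^{-1/2}$. The right side of (14) is at most $uM_{k-1}$. Therefore
$$\mathbb E[n_k(\tau)\wedge n]\le\mathbb En_k(\sigma')+n\,\mathbb P(Z_{\sigma'}\ge H)\le CM_{k-1}\Big(\frac1{v_ku}+nu\Big),$$
which gives (13).

*Proof of (4).* For $k\le J$, take $\sigma=\sigma_k$ and $H=\ln(1/\eta)/\theta_k$. Set
$$Q=1-q_k^{x_0}+\theta_k\sum_{j<k}D_j(\sigma_k).$$
With $u=\theta_k$, (14) gives $\mathbb P(Z_{\sigma'}\ge H)\le Q/(1-\eta)$. With $u=2\theta_k$, it gives $\mathbb En_k(\sigma')\le C_2Q/d_k$, where $C_2$ does not depend on $\Gamma$.

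If $B_k(\tau)>\beta_k$, then either $Z_{\sigma'}\ge H$ or $n_k(\sigma')\ge\Gamma/d_k$. Choosing $\Gamma=C_2/\eta$, we obtain $P_k\le(1+3\eta)Q$. This gives the last two bounds in (4).

Finally, for every $k\le J$, (13) and Markov's inequality give $P_k\le CM_{k-1}\sqrt{d_k/v_k}$. By Property 1, $a_k\le CM_{k-1}$. ∎

**Lemma 5 (Largest index).** The estimates (5) hold.

*Proof.* By (9), every block that is started has length at most $U(\tau)$. Lemma 3 then gives $\mathbb E\tau\le C\,\mathbb EU(\tau)$.

Apply Lemma 2 to arm $*$, for which $d_*=0$, and let $b\to\infty$. With (9), this gives $\mathbb EU(\tau)\le C(1+\mathbb En_*(\tau))$. By (1) and Wald's identity, $\epsilon_*\mathbb En_*(\tau)\le M_J$. This proves the second estimate.

For the tail bound, we may assume $y\ge1$. Let $b$ be the smaller of $\beta_i$ and $\min\{b':T_{b'}\ge y\}$. Then $T_b\le Cy$ and $d_iT_b\le C$.

Suppose that $U(\sigma_i)>y$. By (9), either $\max_{b'\le b\wedge B_i(\tau)}I_{i,b'}>y$, or $B_i(\sigma_i)>b$. In the second case $b<\beta_i$, so $n_i(\tau)\ge T_b\ge y$. Markov's inequality, Lemma 2 and (13) give
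$$\mathbb P(U(\sigma_i)>y)\le\frac{C\big(1+\mathbb E[n_i(\tau)\wedge T_b]\big)}y\le\frac{CM_J}{\sqrt{v_iy}}.\qquad∎$$

**Lemma 6 (Subjects created by a supercritical arm).** Estimate (6) holds for every $k\le J$ and every stopping time $\sigma\le\tau$.

*Proof.* Write $\beta=\beta_k$, $d=d_k$ and $B=B_k(\sigma)$. We have
$$\mathbb ET_B=\mathbb ET_{B\wedge\beta}+\sum_{b\ge\beta}N_{b+1}\,\mathbb P(B>b).\tag{15}$$
By (10), (13) and $\mu_k^2\asymp v_kd$, the first term satisfies $\mu_k\,\mathbb ET_{B\wedge\beta}\le CM_{k-1}$.

For $b\ge\beta$, put $y_b=d(T_b-T_\beta)$ and $z_b=(1-4\eta)y_b$. The recursion for the index gives
$$I_{k,b}\ge N_{\beta+1}\prod_{i=\beta+1}^b\delta e^{(1-\eta)\Lambda_{k,i}}.$$
Here $dN_{\beta+1}\ge c$ and $b-\beta\le C\ln(2+y_b)$. By Lemma 1, outside an event of probability $e^{-cy_b}$,
$$\ln(dI_{k,b})\ge(1-3\eta)y_b-C\ln(2+y_b).$$
The right side exceeds $z_b$ once $y_b\ge C_3$, for a large constant $C_3$.

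The exceptional event depends only on blocks after $\beta$, so it is independent of $\{B_k(\tau)>\beta\}$. By (9), for $y_b\ge C_3$,
$$\mathbb P(B>b)\le P_ke^{-cy_b}+f(z_b),\qquad\text{where }f(z)=\min\{P_k,\ \mathbb P(dU(\sigma)>e^z)\}.$$

Since $d\le\ln G$, we may enlarge $C_3$ so that $y_b\ge C_3$ also implies $N_{b+1}\le(1+2\eta)N_b$. For such $b$,
$$dN_{b+1}\le\frac{1+2\eta}{1-4\eta}(z_b-z_{b-1})\le(1+10\eta)(z_b-z_{b-1}).$$
The terms of (15) with $y_b<C_3$, and the terms $N_{b+1}P_ke^{-cy_b}$, sum to at most $CP_k/d$. Since $f$ is non-increasing,
$$d\sum_{b\ge\beta}N_{b+1}\,\mathbb P(B>b)\le CP_k+(1+10\eta)\int_0^\infty f(z)\,dz.$$
Multiply by $h_k=\mu_k/d$ and use $a_k\le CM_{k-1}$. Lemma 3 and the inequality $(1+\eta)(1+10\eta)\le1+12\eta$ then give (6). ∎
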